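\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\nd}[1]{|#1|_{\mathcal D}}

\title{Large Time Convergence for Hamilton-Jacobi-Bellman Equations of Incrementally Stable Control Systems with Pointwise Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function $V(T,x)$ of an autonomous delay optimal control problem as the horizon $T$ tends to infinity. The system is assumed to be exponentially incrementally stable, and the coefficients to have bounded, uniformly continuous derivatives in the state. We prove that $V(T,\cdot)-cT$ converges, for a constant $c$, to a stationary solution of the associated Hamilton-Jacobi-Bellman equation. No convexity, controllability or ellipticity is required. In the deterministic case, pointwise and distributed state delays may enter in any nonlinear way. Degenerate controlled noise is allowed if the pointwise delay of the noisy components enters only through a smoother, control-free term of the drift, the diffusion being bounded when this term is not affine in the present state. For deterministic systems with unconstrained additive controls and coercive costs of quadratic growth, stabilizability can replace stability, and for linear systems this is sharp. Examples show that convergence fails for a merely Lipschitz dependence on the delayed state, and for polynomial data with a delay in the control.

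\medskip
{\bf Key Words:} Hamilton-Jacobi-Bellman equations; Differential equations with delays; Large time behavior; Ergodic control; Semiconcavity
\end{abstract}

{\bf 2020 AMS Subject Classification:} 34K35; 35B40; 49L20; 49L25; 93E20.

\section{Introduction}

This paper concerns the optimal control, over a long horizon, of the delay equation
\begin{equation}\label{state}
\begin{cases}
dX(s)=\big[F(X(s),AX_s,u(s))+G(X(s),X(s-\tau))\big]ds+\sigma(X(s),AX_s,u(s))\,dW(s),\\
X_0=x\in\D,
\end{cases}
\end{equation}
where
\[
X_s(\theta)=X(s+\theta),\ \ \theta\in[-\tau,0],\qquad
Ax=\int_{[-\tau,0]}\mu(d\theta)Px(\theta)+\int_{-\tau}^0a(\theta)x(\theta)\,d\theta .
\]
Here $\D$ is the space of bounded, right continuous histories $x:[-\tau,0]\to\R^d$, $W$ is a Brownian motion, and the control takes values in a Polish space $U$. The measure $\mu$ may have atoms, which produce pointwise delays. The matrix $P$ satisfies $P\sigma\equiv0$, so it selects components that the noise does not drive directly. If $\sigma\equiv0$, we may take $P=I$ and $G=0$, and \eqref{state} is a general nonlinear system with finitely many pointwise and distributed delays.

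The cost functional and the value function are
\begin{equation}\label{value}
J(T,x,u)=\E\Big[\int_0^Tq(X(s),AX_s,u(s))\,ds+\phi(X_T)\Big],\qquad V(T,x)=\inf_uJ(T,x,u).
\end{equation}
Dynamic programming leads to the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
\frac{\partial V}{\partial T}=\mathcal S(V)+H(x,\nabla_0V,\nabla_0^2V),\qquad V(0,\cdot)=\phi,
\end{equation}
where $H(x,p,M)=\inf_{u\in U}\{\langle F+G,p\rangle+\frac12{\rm tr}(\sigma\sigma^\top M)+q\}$. The operator $\mathcal S$ differentiates along the constant extension of the history, and $\nabla_0$ differentiates with respect to the present value $x(0)$.

Our main objective is to prove that
\begin{equation}\label{goal}
V(T,x)-cT\longrightarrow w(x)\quad\mbox{as }T\to\infty,\quad\mbox{uniformly on bounded subsets of }\D,
\end{equation}
where $(c,w)$ solves, in the dynamic programming sense, the ergodic equation
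\begin{equation}\label{erg}
\mathcal S(w)+H(x,\nabla_0w,\nabla_0^2w)=c .
\end{equation}
Theorem \ref{main} does so under two assumptions. First, the coefficients have bounded, uniformly continuous derivatives in the state, with some extra conditions attached to $G$ (Hypothesis \ref{H1}). Second, solutions driven by the same control approach each other exponentially fast (Hypothesis \ref{H2}). The cost may be nonconvex and $U$ may be finite, so optimal trajectories can oscillate forever.

The question is a natural one in economics, where delays are a classical source of cycles and of ``echoes'' of the initial history \cite{AZ,BGL}. Statement \eqref{goal} says that the value eventually stops depending on where the horizon falls within a cycle. It also implies that receding horizon control is nearly optimal on average (Remark \ref{mpc}).

Our starting point is the work of Zhou \cite{Z15}, who studied viscosity solutions on $\D$ for the state equation $\dot X=F(s,X,(a,X_s)_H,u)+b(s)X(s-\tau)$. Its autonomous version is a special case of \eqref{state}. The finite horizon theory has since been developed much further \cite{dFFS,GP,JM,Pl,Z23}. Ergodic control with path-dependent coefficients is treated by backward stochastic equations in \cite{LLT}. We know of no earlier theorem that gives \eqref{goal} for nonconvex delay problems with degenerate or absent noise.

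Without delay, convergence for coercive first order equations is due to Namah and Roquejoffre \cite{NR}, Fathi \cite{Fa}, Barles and Souganidis \cite{BS}, Davini and Siconolfi \cite{DS} and Ishii \cite{Is}. Degenerate viscous equations are treated in \cite{CGMT}. These results use strict convexity of the Hamiltonian or a substitute for it. For dissipative diffusions with degenerate controlled noise, Cosso, Fuhrman and Pham \cite{CFP} proved that $V(T,\cdot)/T\to c$, and obtained \eqref{goal} by verification when the ergodic equation has a classical solution. In infinite dimensions, see \cite{HMR} for nondegenerate noise, \cite{CGT} for the ergodic constant with degenerate noise, and \cite{BZ,CM} for equations on spaces of measures.

The difficulty caused by the delay is visible in \eqref{hjb}. The operator $\mathcal S$ transports the history at a fixed speed, and pure transport is the standard counterexample to convergence. The classical way to exclude oscillations is to run a nearly optimal trajectory at a slightly different speed $1\pm\delta$; see \cite{DS,Is}, and \cite{BCQ} for the corresponding time change of Brownian motion. A delay equation is not invariant under this operation, because it replaces the lag $\tau$ by $\tau/(1\pm\delta)$. The argument requires the symmetric second difference of the resulting errors to be $o(\delta)$. Along a rapidly switching trajectory it is only $O(\delta)$, and along a noisy one the delayed state even moves by $\sqrt\delta$.

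We overcome this in two steps. To change the horizon by $h$, one can use the speed $1\pm\delta$ on any interval of length $h/\delta$, which leaves a choice among about $\log T$ dyadic values of $\delta$. A square function estimate shows that every control has a scale and an interval on which the error is $O(\delta/\sqrt{\log T})$. This way of selecting a scale is borrowed from quantitative differentiation \cite{Do,St}. For the noisy components, we use It\^o's formula to transfer the shift from the delayed argument of $G$ to the present one. The outcome is a semiconcavity estimate in the horizon whose constant tends to zero (Theorem \ref{semi}).

The stability assumption can be relaxed. For deterministic systems with unconstrained additive controls and coercive $C^1$ costs of quadratic growth, stabilizability by feedback is enough (Theorem \ref{unc}). This gives a counterpart, with delays, of Fathi's theorem. For linear dynamics, convergence for all such costs is equivalent to the Hautus condition (Theorem \ref{lin}). Differentiability, on the other hand, cannot be dropped. Example \ref{ex1} has a Hamiltonian that is quadratic in $p$ and Lipschitz in the delayed state, and \eqref{goal} fails; without delay, continuity in the state suffices \cite{DS}. Example \ref{ex2} shows that \eqref{goal} can also fail, with polynomial data, when the control is delayed. We leave open the case in which a pointwise delay of a noisy component enters $\sigma$ or is coupled with the control.

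Section 2 contains the hypotheses and the estimates for the state equation. In Section 3 we prove the dynamic programming principle (DPP) and construct $c$. The semiconcavity theorem is proved in Section 4 and the convergence theorem in Section 5. Section 6 deals with unconstrained controls and with the counterexamples.

\section{Preliminary work}

We write $\nd x=\sup_\theta|x(\theta)|$, and $\Cc$ for the subspace of continuous histories. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. We abbreviate
\[
\Lambda x=(x(0),Ax),\qquad\Theta x=(x(0),x(-\tau)),\qquad f(x,u)=F(\Lambda x,u)+G(\Theta x).
\]
The controls in \eqref{value} are the $U$-valued processes on $[0,\infty)$ that are progressively measurable for the augmented filtration of the finite-dimensional Brownian motion $W$. By strong uniqueness, $V$ does not depend on the choice of $W$. If $\sigma\equiv0$, it equals the infimum over deterministic controls.

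\begin{hyp}\label{H1}
There are a constant $L$ and a concave modulus of continuity $\omega$ with the following properties.
\begin{description}
\item{(i)} Each $g\in\{F,\sigma,q\}$ is a Borel function of $(z,u)$, where $z$ stands for the first two arguments. It is differentiable in $z$, and
\[
|g(0,u)|+|D_zg(z,u)|\le L,\qquad|D_zg(z,u)-D_zg(z',u)|\le\omega(|z-z'|).
\]
\item{(ii)} The map $G:\R^{2d}\to\R^d$ satisfies the same bounds. Its derivatives $D_1G$ and $D_1^2G$ in the first argument exist and are Lipschitz on $\R^{2d}$. Either $D_1^2G\equiv0$ or $\sigma$ is bounded.
\item{(iii)} $\mu$ is a finite matrix-valued Borel measure, $a$ is a matrix-valued function in $W^{1,2}([-\tau,0])$, and $P\sigma\equiv0$.
\item{(iv)} $\phi:\Cc\to\R$ is Lipschitz.
\end{description}
\end{hyp}

Under this hypothesis \eqref{state} has a unique solution $X^{x,u}$, which is continuous on $[0,\infty)$. Thus $V(T,x)$ is defined for $x\in\Cc$, $T\ge0$ and for $x\in\D$, $T\ge\tau$.

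\begin{hyp}\label{H2}
There are $C_0,\gamma>0$ with the following property. On every filtered probability space carrying a Brownian motion, for every progressively measurable control $u$ and all square integrable, $\mathcal F_0$-measurable $\xi,\xi'$ with values in $\Cc$,
\[
\big\|\,\nd{X^{\xi,u}_t-X^{\xi',u}_t}\big\|_2\le C_0e^{-\gamma t}\big\|\,\nd{\xi-\xi'}\big\|_2,\qquad t\ge0 .
\]
\end{hyp}

\begin{remark}
Hypothesis \ref{H2} holds if, for some $k_1>k_2\ge0$ and a probability measure $\pi$ on $[-\tau,0]$,
\begin{multline*}
2\langle f(x,u)-f(y,u),x(0)-y(0)\rangle+|\sigma(\Lambda x,u)-\sigma(\Lambda y,u)|^2\\
\le-k_1|x(0)-y(0)|^2+k_2\int|x-y|^2d\pi .
\end{multline*}
To see this, choose $\gamma>0$ with $2\gamma+k_2e^{2\gamma\tau}\le k_1$, apply It\^o's formula to $e^{2\gamma t}|X^{\xi,u}(t)-X^{\xi',u}(t)|^2$, and pass to the supremum norm by the Burkholder-Davis-Gundy (BDG) inequality. For the autonomous equation of \cite{Z15}, it suffices that $F$ be dissipative in the present state with a constant larger than $L|a|_{L^1}+|b|$.
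\end{remark}

A change of the unit of time preserves both hypotheses, so \emph{we take $\tau=1$ from now on}, except in Example \ref{ex1}. The letter $C$ denotes constants that do not depend on the time, the horizon or the control.

\begin{lemma}\label{pert}
Suppose that Hypotheses \ref{H1} and \ref{H2} hold, and let $p\in\{1,2\}$. Let $Y$ be an adapted process, with square integrable supremum on bounded intervals, such that $Y_0=x\in\D$ and
\begin{equation}\label{perteq}
dY(t)=[f(Y_t,u(t))+\alpha(t)]\,dt+[\sigma(\Lambda Y_t,u(t))+\beta(t)]\,dW(t).
\end{equation}
Then, for every integer $n\ge1$,
\[
\big\|\,\nd{Y_n-X^{x,u}_n}\big\|_p\le C\sum_{j=0}^{n-1}e^{-\gamma(n-j)}r_j,\qquad
r_j=\Big\|\Big(\int_j^{j+1}(|\alpha|^2+|\beta|^2)\,dt\Big)^{1/2}\Big\|_p .
\]
\end{lemma}

\begin{proof}
For $\Gamma\in\mathcal F_0$, apply Hypothesis \ref{H2} to $\xi$ and $\xi'1_\Gamma+\xi1_{\Gamma^c}$. This shows that the hypothesis holds conditionally on $\mathcal F_0$. By Jensen's inequality, it therefore also holds with $\|\cdot\|_1$ in place of $\|\cdot\|_2$.

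Let $X^j$ solve the unperturbed equation on $[j,\infty)$ with $X^j_j=Y_j$. The Lipschitz condition and the BDG inequality, used on successive short subintervals of $[j,j+1]$, give $\|\,\nd{Y_{j+1}-X^j_{j+1}}\|_p\le Cr_j$. Both histories are continuous, and $Y_{j+1}=X^{j+1}_{j+1}$. Hence
\[
\big\|\,\nd{X^{j+1}_n-X^j_n}\big\|_p\le Ce^{-\gamma(n-j)}r_j,\qquad n>j .
\]
Since $X^0=X^{x,u}$ and $X^n_n=Y_n$, summation over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{mom}
Suppose that Hypotheses \ref{H1} and \ref{H2} hold, and let $X=X^{x,u}$ with $x\in\D$. For $t\ge0$ and $0<\delta\le1$,
\begin{gather}
\big\|\,\nd{X_t}\big\|_2\le C(1+e^{-\gamma t}\nd x),\label{m1}\\
\Big\|\sup\big\{|X(r)-X(r')|:\ r,r'\in[t,t+6],\ |r-r'|\le2\delta\big\}\Big\|_2\le C(1+\nd x)\,\delta^{1/4}.\label{m2}
\end{gather}
In particular, for each $R$, the laws of $X_t^{x,u}$ with $t\ge1$, $\nd x\le R$ and $u$ arbitrary are tight on $\Cc$.
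\end{lemma}

\begin{proof}
The process $Y\equiv0$ solves \eqref{perteq} with bounded $\alpha,\beta$. This gives \eqref{m1} for $x=0$. For general $x$, use the usual moment bound on $[0,1]$ and Hypothesis \ref{H2} from time $1$ on.

Cover $[t,t+6]$ by $O(1/\delta)$ intervals of length $2\delta$. Given $\mathcal F_t$, the fourth moment of the oscillation of $X$ on each of them is at most $C\delta^2(1+\nd{X_t})^4$, by the BDG inequality. So the supremum in \eqref{m2} has conditional fourth moment at most $C\delta(1+\nd{X_t})^4$. Jensen's inequality and \eqref{m1} give \eqref{m2}. Tightness follows from the Arzel\`a-Ascoli theorem.
\end{proof}

\section{A DPP and the ergodic constant}

For a Lipschitz function $\varphi$ on $\Cc$, let $S_t\varphi$ be the value function with horizon $t$ and terminal cost $\varphi$. Thus $V(T,\cdot)=S_T\phi$. We call $w$ a \emph{stationary solution} with constant $c$ if $S_tw=w+ct$ on $\Cc$ for all $t\ge0$. This is the dynamic programming form of \eqref{erg}, and no other notion of solution will be needed.

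\begin{theorem}\label{dpp}
Suppose that Hypotheses \ref{H1} and \ref{H2} hold, and let $\varphi$ be Lipschitz on $\Cc$. Then the functions $S_t\varphi$, $t\ge0$, are uniformly Lipschitz on $\Cc$, and
\begin{equation}\label{semigroup}
S_{t+s}\varphi(x)=S_t(S_s\varphi)(x),\qquad s\ge0,
\end{equation}
for $x\in\Cc$, $t\ge0$ and for $x\in\D$, $t\ge1$. Moreover, there is a constant $c$, independent of $\phi$, such that
\begin{equation}\label{bounded}
|V(T,x)-cT|\le C(1+\nd x),\qquad T\ge1,\ x\in\D .
\end{equation}
\end{theorem}

\begin{proof}
By Hypothesis \ref{H2}, the cost of a fixed control is Lipschitz on $\Cc$, uniformly in the control and the horizon. This proves the first assertion.

Given $W|_{[0,t]}$, the process $u(t+\cdot)$ is a control for $W(t+\cdot)-W(t)$. So the conditional cost after time $t$ is at least $S_s\varphi(X_t)$, which gives ``$\ge$'' in \eqref{semigroup}. Conversely, partition the separable space $\Cc$ into countably many Borel sets of diameter at most $\varepsilon$. For each set, choose a control that is $\varepsilon$-optimal for $S_s\varphi$ at one of its points. It is then $C\varepsilon$-optimal on the whole set. After time $t$, use the control of the set containing $X_t$. This gives ``$\le$''.

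Let $v_0(t)=(S_t0)(0)$. By \eqref{semigroup}, the Lipschitz bound and \eqref{m1},
\[
|v_0(t+s)-v_0(t)-v_0(s)|\le C,\qquad|v_0(t)|\le Ct .
\]
By Fekete's lemma, $c=\lim_{t\to\infty}v_0(t)/t$ exists. Since $|v_0(nt)-nv_0(t)|\le Cn$, we get $|v_0(t)-ct|\le C$. The Lipschitz bound and \eqref{m1} now give \eqref{bounded} for $x\in\Cc$, even for all $T\ge0$. For $x\in\D$, use \eqref{semigroup} with $t=1$.
\end{proof}

\section{Large time behavior of HJB equations: Semiconcavity theorem}

For $T>1$ set
\[
\eta(T)=(\log T)^{-1/2}+\omega(T^{-1/4}),
\]
so that $\eta(T)\to0$ as $T\to\infty$. The following estimate is the core of the paper.

\begin{theorem}\label{semi}
Suppose that Hypotheses \ref{H1} and \ref{H2} hold. For every $R>0$ there is $C_R$ such that, for $x\in\D$ with $\nd x\le R$, $T\ge6^4$ and $0<h\le T^{1/4}$,
\begin{equation}\label{semieq}
V(T+h,x)+V(T-h,x)-2V(T,x)\le C_R\,h\,\eta(T).
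\end{equation}
\end{theorem}

To begin with, we rewrite the memory term. Let $y$ be continuous on $[s-1,s]$, with $Py$ absolutely continuous. Integration by parts gives
\begin{equation}\label{memory}
Ay_s=A_0y(s)+\int\nu(d\theta)\int_s^{s+\theta}\big((Py)'(r),\,y(r)\big)\,dr,
\end{equation}
where $A_0=\mu([-1,0])P$ and $\nu$ is a finite measure with two blocks. The first block is $\mu$. The second has density $-a'$ and an atom $-a(-1)$ at $-1$.

For an $\R^{2d}$-valued process $\Xi$ we define
\[
\Delta_\epsilon\Xi(t)=\int_t^{t+\epsilon}\Xi(r)\,dr+\int_t^{t-\epsilon}\Xi(r)\,dr,\qquad
Q_\delta(t)=\int|\Delta_{\delta\theta}\Xi(t+\theta)|\,|\nu|(d\theta).
\]
If $\Xi$ is merely bounded, then $Q_\delta$ can be of order $\delta$ at any prescribed scale. The next lemma shows that this cannot happen at all scales.

\begin{lemma}[Choice of a scale]\label{scale}
Let $\Xi$ be a measurable process with $\sup_{t\ge0}\E|\Xi(t)|^2\le M$. Let $N\ge1$ be an integer and $0<h\le2^{N-1}$. Then there are integers $5\le n_1<n_2\le4^N+5$ with $n_2-n_1\ge2^N$ such that, for $\delta=h/(n_2-n_1)$,
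\begin{equation}\label{good}
\E\int_{n_1}^{n_2}Q_\delta(t)^2dt\le\frac{CM}{N}\,\delta^2(n_2-n_1).
\end{equation}
The constant $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
Put $\delta_j=2^{-j}h\le\frac12$ for $N\le j\le2N$. Setting $\Xi=0$ outside $[0,4^N+5]$ does not change $Q_{\delta_j}$ on $[5,4^N+5]$. By Plancherel's theorem,
\[
\int_\R|\Delta_\epsilon\Xi|^2dt=\frac{\epsilon^2}{2\pi}\int_\R k(\epsilon\xi)|\widehat\Xi(\xi)|^2d\xi,\qquad
k(r)=\frac{16\sin^4(r/2)}{r^2}\le\min(r^2,16r^{-2}).
\]
The sum $\sum_{j\in\mathbb Z}k(2^{-j}r)$ is bounded uniformly in $r$. Take $\epsilon=\delta_j\theta$, sum over $j$, and use the Cauchy-Schwarz inequality for $|\nu|$. We obtain
\[
\sum_{j=N}^{2N}\delta_j^{-2}\,\E\int_5^{4^N+5}Q_{\delta_j}^2\,dt\le C\,\E\int_\R|\Xi|^2dt\le CM4^N .
\]
Choose $j$ for which the summand is smallest. Divide $[5,4^N+5]$ into intervals of length $2^j$, and let $[n_1,n_2]$ be the one that contributes least.
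\end{proof}

\begin{proof}[Proof of Theorem \ref{semi}]
Fix a control $u$, and write $X=X^{x,u}$ and $z(t)=\Lambda X_t$. We shall construct two controls $u^\pm$ such that
\begin{equation}\label{aim}
J(T+h,x,u^+)+J(T-h,x,u^-)-2J(T,x,u)\le Ch\,\eta(T).
\end{equation}
Since $u$ is arbitrary, this implies \eqref{semieq}. In this proof $C$ may depend on $R$, and the argument $u(t)$ of the coefficients is omitted.

\medskip
\emph{Step 1. Choice of the interval.}

Let $N$ be the largest integer with $4^N+8\le T$, so that $2^N\ge\sqrt T/3$. By \eqref{m1}, Lemma \ref{scale} applies to
\[
\Xi(t)=(Pf(X_t),X(t)).
\]
It yields a deterministic interval $I=[n_1,n_2]\subset[5,T-3]$ and a number $\delta$ that satisfy \eqref{good} and
\begin{equation}\label{par}
\delta|I|=h,\qquad\delta\le3hT^{-1/2}\le3T^{-1/4}\le\tfrac12 .
\end{equation}

\emph{Step 2. Two time changes.}

For $t\ge-1$ put $\lambda_\pm(t)=1\pm\delta1_I(t)$ and $\psi_\pm(t)=\int_0^t\lambda_\pm(r)\,dr$. Then $\psi_\pm(T)=T\pm h$. The process
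\[
W^\pm(s)=\int_0^{\psi_\pm^{-1}(s)}\sqrt{\lambda_\pm}\,dW
\]
is a Brownian motion whose augmented filtration is $(\mathcal F_{\psi_\pm^{-1}(s)})$. So $u^\pm=u\circ\psi_\pm^{-1}$ is a control for $W^\pm$. Let $X^\pm$ solve \eqref{state} with the data $(x,u^\pm,W^\pm)$, and define
\[
Y^\pm(t)=X^\pm(\psi_\pm(t)),\qquad z^\pm(t)=\Lambda X^\pm_{\psi_\pm(t)},\qquad\rho_\pm(t,\theta)=\psi_\pm^{-1}(\psi_\pm(t)+\theta).
\]
Then $Y^\pm=X$ on $[-1,n_1]$, and $dY^\pm=f^\pm dt+\sigma^\pm dW$ with
\[
f^\pm(t)=\lambda_\pm(t)\big[F(z^\pm(t))+G\big(Y^\pm(t),Y^\pm(\rho_\pm(t,-1))\big)\big],\qquad
\sigma^\pm(t)=\sqrt{\lambda_\pm(t)}\,\sigma(z^\pm(t)).
\]
Since $T-1\ge n_2$, we also have
\begin{equation}\label{costpm}
J(T\pm h,x,u^\pm)=\E\Big[\int_0^T\lambda_\pm\,q(z^\pm)\,dt+\phi(Y_T^\pm)\Big].
\end{equation}
The definition of $\rho_\pm$ gives, for $\theta\in[-1,0]$,
\begin{equation}\label{rho}
\begin{gathered}
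|\rho_\pm(t,\theta)-t-\theta|\le2\delta\,1_{(n_1,n_2+1)}(t),\\
\rho_\pm(t,\theta)=t+\frac\theta{1\pm\delta}\quad\mbox{if }n_1+2\le t\le n_2 .
\end{gathered}
\end{equation}

Write $z^\pm(t)=\Lambda Y_t^\pm+(0,e^\pm(t))$. The mismatch $e^\pm$ vanishes outside $(n_1,n_2+1)$. Because $P\sigma\equiv0$, formula \eqref{memory} applies to both $X^\pm$ and $Y^\pm$. After a change of variables in the formula for $X^\pm$, we find for $t\ge n_1$
\begin{equation}\label{mis}
e^\pm(t)=\int\nu(d\theta)\Big[\int_{t+\theta}^{\rho_\pm(t,\theta)}(Pf^\pm,\lambda_\pm Y^\pm)\,dr+\int_t^{t+\theta}\big(0,(\lambda_\pm-1)Y^\pm\big)\,dr\Big].
\end{equation}
For integers $n\ge n_1$ let
\[
m_n=1+\sup_{[n-5,n+1]}(|X|+|Y^+|+|Y^-|).
\]
Estimate \eqref{m1}, applied to $X$ and $X^\pm$, gives $\|m_n\|_2\le C$. On $[n-2,n+1]$ we have $|f^\pm|+|\sigma^\pm|\le Cm_n$. Hence $|e^\pm|\le C\delta m_n$ on $[n,n+1]$.

\medskip
\emph{Step 3. A corrector for $G$ and the first order estimate.}

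The shift in the second argument of $G$ changes the drift by an amount that can be of order $\sqrt\delta$. To remove it, we introduce
\[
K^\pm(t,\xi)=\int_{t-1}^{\rho_\pm(t,-1)}\lambda_\pm(r)\,G(\xi,Y^\pm(r))\,dr,\qquad\kappa^\pm(t)=K^\pm(t,Y^\pm(t)),
\]
with $\kappa^\pm=0$ on $[-1,0]$. The random field $K^\pm$ is adapted, is $C^2$ in $\xi$, and vanishes for $t\notin(n_1,n_2+1)$. It is absolutely continuous in $t$. Since $\lambda_\pm(\rho_\pm)\,\partial_t\rho_\pm=\lambda_\pm(t)$ almost everywhere,
\[
\partial_tK^\pm(t,\xi)=\lambda_\pm(t)\,G\big(\xi,Y^\pm(\rho_\pm(t,-1))\big)-\lambda_\pm(t-1)\,G(\xi,Y^\pm(t-1)).
\]
Put $Z^\pm=Y^\pm-\kappa^\pm$. It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
dZ^\pm={}&\Big[\lambda_\pm(t)F(z^\pm)+\lambda_\pm(t-1)G(\Theta Y_t^\pm)-DK^\pm f^\pm-\tfrac12D^2K^\pm:\sigma^\pm(\sigma^\pm)^\top\Big]dt\\
&+\big[\sigma^\pm-DK^\pm\sigma^\pm\big]dW,
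\end{aligned}
\end{equation}
where the $\xi$-derivatives of $K^\pm$ are evaluated at $(t,Y^\pm(t))$.

By \eqref{rho} and Hypothesis \ref{H1}(ii), $|DK^\pm|+|D^2K^\pm|\le C\delta$, and $|\kappa^\pm|\le C\delta m_n$ on $[n-1,n+1]$. Recall that $\sigma$ is bounded unless $D^2K^\pm\equiv0$. Therefore $Z^\pm$ solves \eqref{perteq} with errors that are at most $C\delta m_n$ on $[n,n+1]$ and vanish outside $[n_1,n_2+2]$. Lemma \ref{pert} with $p=2$ gives
\begin{equation}\label{first}
\big\|\,\nd{Z_n^\pm-X_n}\big\|_2\le C\delta e^{-\gamma(n-n_2)^+}.
\end{equation}
Together with the bounds on $\kappa^\pm$ and $e^\pm$, this yields
\begin{equation}\label{zeta}
\|\zeta_n\|_2\le C\delta e^{-\gamma(n-n_2)^+},\qquad\zeta_n:=\sup_{[n-5,n+1]}(|z^+-z|+|z^--z|).
\end{equation}
Note that $\zeta_n$ also dominates $|Y^\pm-X|$ on $[n-5,n+1]$.

Let $o_n$ be the supremum in \eqref{m2} with $t=n-5$, and let $\chi_n=\delta m_n+\zeta_n+o_n$. Then $\|\chi_n\|_2\le C\delta^{1/4}$ and, for $r\in[n-2,n+1]$,
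\begin{equation}\label{chi}
|f^\pm(r)-f(X_r)|+|\sigma^\pm(r)-\sigma(z(r))|+|\lambda_\pm(r)Y^\pm(r)-X(r)|\le C\chi_n .
\end{equation}

\emph{Step 4. Cancellation in the average.}

The process $Z=\frac12(Z^++Z^-)$ solves \eqref{perteq} with certain errors $\alpha,\beta$. We also define the error in the running cost,
\[
\varepsilon(t)=\tfrac12\big(\lambda_+q(z^+)+\lambda_-q(z^-)\big)-q(\Lambda Z_t).
\]
We claim that, for $n_1+3\le n<n_2$ and $t\in[n,n+1]$,
\begin{equation}\label{claim}
|\alpha(t)|+|\beta(t)|+|\varepsilon(t)|\le C\big(Q_\delta(t)+\zeta_n\,\omega(\zeta_n)+\delta\chi_nm_n\big).
\end{equation}

First consider the terms that contain $K^\pm$. For $s\in[n-1,n+1]$, formula \eqref{rho} gives $\int_{s-1}^{\rho_\pm(s,-1)}\lambda_\pm\,dr=\pm\delta$. Since $G$, $D_1G$ and $D_1^2G$ are Lipschitz,
\[
\big|D^iK^\pm(s,Y^\pm(s))\mp\delta D_1^iG(\Theta X_s)\big|\le C\delta\chi_n,\qquad i=0,1,2 .
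\]
The leading parts cancel when the two signs are added. Thus $|\kappa^++\kappa^-|\le C\delta\chi_n$ on $[n-1,n+1]$. By \eqref{chi}, the terms of \eqref{ito} with $DK^\pm$ and $D^2K^\pm$ contribute at most $C\delta\chi_nm_n$ to $|\alpha|+|\beta|$.

Next consider \eqref{mis}. In its first integral, replace the integrand by $\Xi$, using \eqref{chi}. Then replace the upper limit $t+\theta/(1\pm\delta)$ by $t+\theta\mp\delta\theta$, which moves it by at most $2\delta^2$. The total error is at most $C\delta\chi_n$, and the two resulting integrals add up to $\Delta_{\delta\theta}\Xi(t+\theta)$. The second integrals add up to $\delta\int_t^{t+\theta}(0,Y^+-Y^-)\,dr$, which has norm at most $\delta\zeta_n$. Hence $|e^+(t)+e^-(t)|\le C(Q_\delta(t)+\delta\chi_n)$, and so
\begin{equation}\label{mid}
\big|\tfrac12(z^++z^-)-\Lambda Z_t\big|+\big|\tfrac12(\Theta Y_t^++\Theta Y_t^-)-\Theta Z_t\big|\le C(Q_\delta(t)+\delta\chi_n).
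\end{equation}

Finally, let $g\in\{F,\sigma,q,G\}$, and let $\vartheta_\pm$ be either $1\pm\delta$ or $\sqrt{1\pm\delta}$. Then $|\vartheta_\pm-1|\le\delta$ and $|\vartheta_++\vartheta_--2|\le\delta^2$. For points $y^\pm$ with $b=|y^+-y^-|$, Hypothesis \ref{H1} gives
\[
\Big|\vartheta_+g(y^+)+\vartheta_-g(y^-)-2g\Big(\frac{y^++y^-}2\Big)\Big|\le C\big(b\,\omega(b)+\delta b+\delta^2(1+|y^-|)\big).
\]
Use this with $y^\pm=z^\pm(t)$ for $F,\sigma,q$ and with $y^\pm=\Theta Y_t^\pm$ for $G$, and then apply \eqref{mid}. This handles all the remaining terms and proves \eqref{claim}.

\medskip
\emph{Step 5. Completion of the proof.}

Let
\[
r_n=\E\Big(\int_n^{n+1}(|\alpha|^2+|\beta|^2+|\varepsilon|^2)\,dt\Big)^{1/2}.
\]
By concavity, $\omega(\zeta)\le(1+\zeta/\delta)\,\omega(\delta)$. So \eqref{zeta} implies $\E[\zeta_n\omega(\zeta_n)]\le C\delta\omega(\delta)$. Moreover $\E[\chi_nm_n]\le C\delta^{1/4}$. From \eqref{claim}, the Cauchy-Schwarz inequality and \eqref{good},
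\[
\sum_{n=n_1+3}^{n_2-1}r_n\le C|I|^{1/2}\Big(\E\int_IQ_\delta^2\,dt\Big)^{1/2}+C|I|\,\delta\big(\omega(\delta)+\delta^{1/4}\big)
\le Ch\big(N^{-1/2}+\omega(\delta)+\delta^{1/4}\big).
\]
For $n<n_1$ we have $r_n=0$. For $n_1\le n<n_1+3$ and for $n\ge n_2$, no cancellation is needed: the error bounds of Step 3, the Lipschitz condition, \eqref{first} and \eqref{zeta} give $r_n\le C\delta e^{-\gamma(n-n_2)^+}$. These indices contribute at most $C\delta$. By \eqref{par} and the choice of $N$, we conclude that
\[
\sum_{n\ge0}r_n\le Ch\,\eta(T).
\]
Lemma \ref{pert} with $p=1$ now gives $\sum_n\E\nd{Z_n-X_n}\le Ch\,\eta(T)$. By \eqref{costpm}, the left side of \eqref{aim} is at most
\[
2\,\E\int_0^T\big(|\varepsilon(t)|+C\nd{Z_t-X_t}\big)\,dt+C\,\E\big(\nd{Y_T^+-X_T}+\nd{Y_T^--X_T}\big).
\]
The first term is at most $Ch\,\eta(T)$. By \eqref{zeta} and \eqref{par}, the second is at most $C\delta\le Ch\,\eta(T)$. This proves \eqref{aim}.
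\end{proof}

\section{Large time behavior of HJB equations: Convergence theorem}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Hypotheses \ref{H1} and \ref{H2} hold, and let $c$ be the constant of Theorem \ref{dpp}.
\begin{description}
\item{(i)} For every $R>0$ there is $C_R$ such that, for $\nd x\le R$, $0<h\le1$ and all large $T$,
\[
|V(T+h,x)-V(T,x)-ch|\le C_R\,\eta(T)\log\frac1{\eta(T)} .
\]
\item{(ii)} There is a function $w:\D\to\R$ such that $V(T,\cdot)-cT\to w$ as $T\to\infty$, uniformly on bounded subsets of $\D$. On $\Cc$, the function $w$ is Lipschitz and is a stationary solution with constant $c$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Step 1. Proof of (i).}

Let $g(T)=V(T,x)-cT$, which is bounded by \eqref{bounded}. Write $\eta=\eta(T)$ and $k=\lfloor\log_2(1/\eta)\rfloor$. For large $T$ we have $2\le2^k\le\sqrt{\log T}\le(T/2)^{1/4}$, and $\eta(T')\le C\eta$ for all $T'\ge T/2$. Let $(T_*,l)$ be either $(T,h)$ or $(T+h,-h)$. For $0\le i<k$, Theorem \ref{semi} with center $T_*+2^il$ and step $2^ih$ gives
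\[
\frac{g(T_*+2^{i+1}l)-g(T_*)}{2^{i+1}}\le\frac{g(T_*+2^il)-g(T_*)}{2^i}+C\eta .
\]
Summing over $i$, we obtain
\[
g(T_*+l)-g(T_*)\ge-C2^{-k}-Ck\eta\ge-C\eta\log(1/\eta).
\]
The two choices of $(T_*,l)$ give the two halves of (i).

\medskip
\emph{Step 2. Proof of (ii).}

The functions $v_T=V(T,\cdot)-cT$ are uniformly Lipschitz on the separable space $\Cc$ and satisfy \eqref{bounded}. Hence, along some sequence $T_n\to\infty$, they converge to a Lipschitz function $w$, uniformly on compact subsets of $\Cc$. By the tightness in Lemma \ref{mom}, together with \eqref{m1} and \eqref{bounded},
\[
\epsilon_n(R):=\sup\big\{\E\,|v_{T_n}-w|(X_t^{x,u}):\ t\ge1,\ x\in\D,\ \nd x\le R,\ u\big\}\longrightarrow0
\]
for each $R$. The DPP gives $v_{T_n+t}=S_tv_{T_n}-ct$, and therefore
\begin{equation}\label{trap}
\big|v_{T_n+t}(x)-(S_tw(x)-ct)\big|\le\epsilon_n(R),\qquad t\ge1,\ \nd x\le R .
\end{equation}
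By (i), $v_{T_n+t}(x)-v_{T_n}(x)\to0$ for fixed $t$ and $x\in\D$. It follows that $S_tw(x)-ct$ does not depend on $t\ge1$, and that it equals $w(x)$ when $x\in\Cc$. We use this quantity to extend $w$ to $\D$. Then \eqref{trap} says that $|v_T(x)-w(x)|\le\epsilon_n(R)$ for all $T\ge T_n+1$ and $\nd x\le R$, which is the asserted convergence. Finally, for any $t\ge0$, we have $S_tw=S_t(S_1w-c)=S_{t+1}w-c=w+ct$ on $\Cc$.
\end{proof}

\begin{remark}\label{mpc}
Fix $x\in\Cc$ and a sampling time $h\in(0,1]$. At each time $ih$, select a control that is $\epsilon$-optimal for the horizon $T$, measurably as in the proof of Theorem \ref{dpp}, and use it until time $(i+1)h$. By the DPP, this receding horizon control satisfies
\[
\E\int_0^{nh}q\,ds\le V(T,x)-\E V(T,X_{nh})+\sum_{i=1}^n\E\big[V(T,X_{ih})-V(T-h,X_{ih})\big]+n\epsilon .
\]
By Theorem \ref{main}, \eqref{bounded} and \eqref{m1}, its long run average cost is at most $c+\epsilon/h+o(1)$ as $T\to\infty$. By \eqref{bounded}, no control has average cost below $c$. In discrete time, receding horizon control can remain suboptimal for all long horizons when the optimal behavior is periodic \cite{MG}.
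\end{remark}

\section{Unconstrained controls and counterexamples}

We now take $\sigma\equiv0$, $P=I$ and $G=0$, and consider the possibly unstable system
\begin{equation}\label{affine}
\dot X(t)=F_0(\Lambda X_t)+Bu(t),\qquad X_0=x\in\D,\qquad u\in L^2(0,T;\R^m),
\end{equation}
with the cost \eqref{value}.

\begin{hyp}\label{H3}
\begin{description}
\item{(i)} $\phi$ is Lipschitz on $\Cc$ and $q$ is $C^1$. There are $c_0,L>0$ such that, for all $z=(z_0,z_1)$, with $z_0$ the present state, and all $u$,
\[
q(z,u)\ge c_0(|z_0|^2+|u|^2)-L,\qquad|Dq(z,u)|\le L(1+|z|+|u|).
\]
\item{(ii)} There is a feedback $\Phi$ such that $F_0$ and $\Phi$ have bounded, uniformly continuous derivatives, and any two solutions of
\begin{equation}\label{closed}
\dot X(t)=(F_0+B\Phi)(\Lambda X_t)+Bv(t)
\end{equation}
with the same $v\in L^2_{\rm loc}$ and initial histories $x,y\in\Cc$ satisfy $\nd{X_t^x-X_t^y}\le C_0e^{-\gamma t}\nd{x-y}$.
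\end{description}
\end{hyp}

If $B$ has rank $d$, then (ii) holds for every $F_0$ with a bounded, uniformly continuous derivative. Indeed, one can choose $\Phi$ so that $(F_0+B\Phi)(z)=-z_0$.

\begin{theorem}\label{unc}
Suppose that Hypotheses \ref{H1}(iii) and \ref{H3} hold. Then there is a constant $c$ such that, for the value function of \eqref{affine}, $V(T,\cdot)-cT$ converges uniformly on bounded subsets of $\D$.
\end{theorem}

\begin{proof}
Let $\nd x\le R$ and $T\ge1$. Constants may depend on $R$. We use $v=u-\Phi(\Lambda X_t)$ as the control. The running cost becomes $\tilde q(z,v)=q(z,\Phi(z)+v)$, and $|D\tilde q|\le C(1+|z|+|v|)$. Let $v$ be any control with cost at most $V(T,x)+1$.

\medskip
\emph{Step 1. A local energy bound.}

Put $\mathcal E=|X|^2+|u|^2$, with $u=0$ at negative times, and $M=1+\max_{1\le t\le T}\int_{t-1}^t\mathcal E$. By \eqref{affine} and the embedding of $W^{1,2}$ into $\Cc$,
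\begin{equation}\label{sob}
\nd{X_t}^2+\int_{t-1}^t|v|^2\le C\Big(1+\int_{t-2}^t\mathcal E\Big),\qquad1\le t\le T .
\end{equation}
In particular, $\nd{X_t}\le C\sqrt M$ for all $t\in[0,T]$.

For $0\le s<t\le T$, replace $v$ by $0$ on $[s,t]$. By \eqref{m1}, applied to \eqref{closed} with $v=0$, the new cost on $[s,t]$ is at most $C(t-s+\nd{X_s}^2)$. At times $r\ge t$, the new and old histories differ by at most $Ce^{-\gamma(r-t)}(1+\nd{X_s}+\nd{X_t})$. So the running cost on $[t,T]$ grows by at most $C\sqrt M(1+\nd{X_s}+\nd{X_t})1_{t<T}$, and the terminal cost by at most $C\sqrt M$. Near optimality and the lower bound on $q$ give
\begin{equation}\label{loc}
\int_s^t\mathcal E\le C\Big(t-s+\sqrt M\,\big(1+\nd{X_s}+\nd{X_t}1_{t<T}\big)\Big)\le C(t-s+M).
\end{equation}

Let $t_0$ attain the maximum in the definition of $M$, and let $n\ge1$ be an integer. If $t_0-1\ge2n$, divide $[t_0-1-2n,t_0-1]$ into $n$ intervals of length $2$. By \eqref{loc} and \eqref{sob}, the right endpoint $s$ of one of them satisfies $\nd{X_s}^2\le C(1+M/n)$. If $t_0-1<2n$, then $s=0$ satisfies the same bound. Likewise, we find $t\in[t_0,t_0+2n]$, $t\le T$, such that either $t=T$ or $\nd{X_t}^2\le C(1+M/n)$. The first inequality in \eqref{loc} now yields
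\[
M\le C\big(n+\sqrt M+M/\sqrt n\big).
\]
Fixing $n$ large, we get $M\le C$.

\medskip
\emph{Step 2. Truncation of the control.}

Let $\Sigma=\{t\in[0,T]:|v(t)|>N\}$, and let $X'$ be the solution of \eqref{closed} for $v'=v1_{\Sigma^c}$. In the absence of noise, the proof of Lemma \ref{pert} works with the $L^1$ norm of $\alpha$, and it gives
\[
\nd{X'_t-X_t}\le C\int_0^te^{-\gamma(t-s)}|v(s)|1_\Sigma(s)\,ds\le C .
\]
By Step 1 and Fubini's theorem,
\[
\int_0^T|\tilde q(\Lambda X'_t,v')-\tilde q(\Lambda X_t,v')|\,dt+|\phi(X'_T)-\phi(X_T)|\le C\int_\Sigma|v|\,dt .
\]
On $\Sigma$ we have $\tilde q(\Lambda X_t,0)-\tilde q(\Lambda X_t,v)\le C-\frac12c_0|v|^2$. Hence truncation does not increase the cost if $N=N(R)$ is large. So the constraint $|v|\le N$ does not change $V(T,x)$ for $T\ge1$ and $\nd x\le R$.

\medskip
\emph{Step 3. Completion of the proof.}

The solutions of \eqref{closed} with $|v|\le N$ and $\nd x\le R$ are uniformly bounded. Multiply $\tilde q$ by a smooth cutoff in $z$ that equals $1$ along all of them. The constrained problem then satisfies Hypotheses \ref{H1} and \ref{H2}, and Theorem \ref{main} gives uniform convergence for $\nd x\le R$. The constant $c=\lim V(T,0)/T$ does not depend on $R$.
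\end{proof}

\begin{theorem}\label{lin}
Consider the linear system $\dot X(t)=\int\mu_0(d\theta)X(t+\theta)+Bu(t)$, where $\mu_0$ is a finite matrix-valued measure on $[-1,0]$. The conclusion of Theorem \ref{unc} holds for all costs satisfying Hypothesis \ref{H3}(i) if and only if
\begin{equation}\label{hautus}
{\rm rank}\Big[\,\lambda I-\int e^{\lambda\theta}\mu_0(d\theta),\ B\,\Big]=d\qquad\mbox{for all }\lambda\in\mathbb C\mbox{ with }{\rm Re}\,\lambda\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Pandolfi's theorem \cite{Pa} states that, under \eqref{hautus}, there is a bounded linear feedback $\Cc\to\R^m$ that makes the system exponentially stable. This feedback is given by a measure. After we append this measure and $\mu_0$ to $\mu$, Hypothesis \ref{H3}(ii) holds, and Theorem \ref{unc} applies.

Suppose that \eqref{hautus} fails at $\lambda$, and let the row vector $p\ne0$ annihilate the matrix. Set
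\[
\Pi x=p\Big[x(0)+\int\mu_0(d\theta)\int_\theta^0e^{\lambda(\theta-r)}x(r)\,dr\Big].
\]
Differentiation gives $\frac d{dt}\Pi X_t=\lambda\,\Pi X_t$ for every control. Hence
\[
|\Pi x|^2\le|\Pi X_t|^2\le C\Big(|X(t)|^2+\int_{t-1}^t|X|^2\Big).
\]
Take $q=|z_0|^2+|u|^2$ and $\phi=0$. Then $V(T,0)=0$, whereas $V(T,x)$ grows at least linearly in $T$ if $\Pi x\ne0$. So no constant $c$ works for all $x$.
\end{proof}

The last two examples have stable linear dynamics. In both, the oscillation is sustained by the delay.

\begin{example}[Lipschitz dependence on the delayed state]\label{ex1}
Identify $\R^2$ with $\mathbb C$, and let $\tau=2\pi$, $\dot X=-X+u$, $\phi(x)=|x(0)-1|$ and
\[
q=|u(t)-(1+i)X(t)|^2+\frac{(|X(t)|^2-1)^2}{1+|X(t)|^2}+|X(t)-X(t-2\pi)| .
\]
For $U=\mathbb C$, Hypothesis \ref{H3} holds except that the last term is not differentiable. Take $x(\theta)=e^{i\theta}$. The control $u(t)=(1+i)e^{it}$ gives $X(t)=e^{it}$ and zero running cost. Thus $0\le V(T,x)\le2$ and $V(2n\pi,x)=0$.

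Now let $T=(2n+1)\pi$, and let $J$ be the cost of any control. Put $y(t)=e^{-it}X(t)$ and $\bar y(t)=\frac1{2\pi}\int_{t-2\pi}^ty$. Then $\bar y(0)=1$ and
\[
|\dot y|=|u-(1+i)X|,\qquad2\pi|\dot{\bar y}(t)|=|X(t)-X(t-2\pi)|,\qquad|y(T)+1|=\phi(X_T).
\]
It follows that
\[
2\le|1-\bar y(T)|+|\bar y(T)-y(T)|+|y(T)+1|\le\frac J{2\pi}+\sqrt{2\pi J}+J .
\]
So $V((2n+1)\pi,x)\ge\frac14$, and \eqref{goal} fails. If the last term of $q$ is raised to any power in $(1,2]$, then Theorem \ref{unc} restores convergence.

The same computation applies to $U=\{|u|\le2\}$. In that case $|X|\le2$, so $q$ may be cut off at infinity. Hence the Lipschitz condition alone does not suffice in Theorem \ref{main} either.
\end{example}

\begin{example}[Delay in the control]\label{ex2}
Let $d=1$, $U=[-1,1]$, $\dot X=-X+u$, and consider the cost
\[
J=J_0+\tfrac12X(T),\qquad J_0=\int_0^T\big(1-u(t)u(t-1)\big)\,dt .
\]
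Let $\bar u(t)={\rm sign}\sin2\pi t$, and let $\bar X$ be the corresponding $1$-periodic solution. Prescribe $u=\bar u$ on $[-1,0)$ and $X(0)=\bar X(0)$. For $b,b'\in[-1,1]$ we have $|b-b'|\le1-bb'$. Therefore, almost everywhere,
\[
\frac d{dt}\int_{t-1}^t|u-\bar u|\,ds\le|u(t)-u(t-1)|\le1-u(t)u(t-1).
\]
Thus $\int_{t-1}^t|u-\bar u|\,ds\le J_0$ for $0\le t\le T$, and
\[
|X(T)-\bar X(T)|\le\int_0^Te^{s-T}|u-\bar u|\,ds\le\frac{J_0}{1-e^{-1}}\le2J_0 .
\]
Hence $J\ge\frac12\bar X(T)$, with equality for $u=\bar u$. The value is exactly $\frac12\bar X(T)$, a nonconstant periodic function of the horizon.
\end{example}

\end{document}
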